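\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Diff}{\mathrm{Diff}_0}
\DeclareMathOperator{\dv}{div}
\def\la{\langle}
\def\ra{\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{\bf\large\MakeUppercase{On the Equivalence of Transport Cost and Least Action in Action Matching}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\paragraph{Abstract.} Action Matching (AM) assigns to a sequence of distributions the gradient vector field that generates it, and hence a transport map. When AM is restricted to optimal vector fields, this map is known to be the Optimal Transport (OT) map, whatever the sequence. We determine what happens without the restriction. In dimension $D\ge3$, the infimum of the action with which AM produces exactly a prescribed diffeomorphism isotopic to the identity equals the quadratic transport cost of that diffeomorphism. It is attained only for the OT map. This solves the isoholonomic problem of OT in these dimensions: the associated sub-Riemannian distance is the flat $L^2$ distance. The result follows from a sharp formula that holds for all $D\ge2$. If the densities may change by a relative error $\delta$, then AM can follow the trajectories of any smooth dynamics, and the action of the non-gradient part is multiplied by exactly $1/\delta^2$. A dimension-free stability estimate shows that this order is necessary even when only the final map is prescribed.

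\section{Background and related works}
We fix the notation, recall AM and its relation to OT, and state the problem.

\paragraph{Notation.} The space $M$ is $\R^D$ or the torus $\T^D=\R^D/\mathbb Z^D$, with $D\ge2$. We fix a smooth positive probability density $p_0$ on $M$ with finite second moment. A \textit{field} is a smooth compactly supported map $v:[0,1]\times M\to\R^D$. It has a flow $X^v_t$, a \textit{final map} $X^v_1$ and a sequence of densities $p^v_t=(X^v_t)_\#p_0$. The set of final maps, that is, of diffeomorphisms compactly isotopic to the identity, is denoted by $\Diff$. For a sequence $p=\{p_t\}$ and a field $v$, put
$$\|w\|_p^2:=\int_0^1\!\!\int_M|w_t|^2p_t\,dx\,dt,\qquad \A(v):=\|v\|^2_{p^v}=\int_0^1\!\!\int_M|\dot X^v_t|^2p_0\,dx\,dt .$$
We call $\A(v)$ the \textit{action}. A \textit{gradient field} is a field $\nabla s$ with $s$ smooth and compactly supported. Fields are concatenated by means of smooth time changes.

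\paragraph{Action Matching (AM) \cite{am}.} Given a sequence $p=p^v$, AM minimizes
\begin{align*}
\mathcal L^{p}_{AM}(s)&=\int s_0p_0\,dx-\int s_1p_1\,dx+\int_0^1\!\!\int\Big[\tfrac12|\nabla s_t|^2+\partial_ts_t\Big]p_t\,dx\,dt\\
&=\tfrac12\|\nabla s-v\|_p^2-\tfrac12\|v\|_p^2 .
\end{align*}
Its output $u^p_{AM}$ is the orthogonal projection of $v$ onto the $\|\cdot\|_p$-closure of the gradient fields. This is the velocity of least action among those that generate $p$ \cite{ags}. Every gradient field is the output of AM on its own sequence, so the results below on gradient fields describe what AM can return.

\paragraph{Optimal Transport (OT) \cite{brenier,cordero}.} A map that transports $p_0$ to $p_1$ is optimal for the quadratic cost if and only if it equals $\nabla\Psi$ with $\Psi=|x|^2/2+\phi$ convex. On the torus $\phi$ is periodic, and it is smooth if both densities are smooth and positive. When $\phi$ is smooth and $\nabla^2\Psi\succ0$, the \textit{optimal vector field} $u^\Psi=\nabla s^\Psi$ is given by
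\begin{equation}\label{eq:optimal}
s^\Psi_t\big(x+t\nabla\phi(x)\big)=\phi(x)+\tfrac t2|\nabla\phi(x)|^2,\qquad u^\Psi_t\big(x+t\nabla\phi(x)\big)=\nabla\phi(x).
\end{equation}
Its final map is $\nabla\Psi$, and its action is the optimal cost $W_2^2(p_0,p_1)$.

\paragraph{Matching with optimal vector fields \cite{ofm,kk}.} Following Optimal Flow Matching \cite{ofm}, Kornilov and Korotin \cite{kk} proved that $\mathcal L^p_{AM}(s^\Psi)$ is the dual OT loss up to a constant. Restricted AM therefore returns the OT map for every sequence. The final map of unrestricted AM depends on the sequence and need not be optimal \cite{ls}. Our aim is to quantify this dependence.

\paragraph{Holonomy of OT \cite{ag1,ag2,ag3}.} Gradient fields are the horizontal directions of Otto's projection $F\mapsto F_\#p_0$ \cite{otto}, and the AM map is the parallel transport along $\{p_t\}$. The quantity
\begin{equation}\label{eq:iso}
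\I(F):=\inf\{\A(u):\ u\text{ is a gradient field},\ X^u_1=F\}
\end{equation}
is the squared sub-Riemannian distance from $\id$ to $F$. Finding it is an \textit{isoholonomic problem} in the sense of Montgomery \cite{montgomery}. Abdelgalil and Georgiou posed this problem for OT and studied it for Gaussian distributions and linear maps \cite{ag1}. On closed manifolds, they proved that finite compositions of OT maps are dense in $\Diff$ \cite{ag2}, and then obtained exact factorizations by the Nash--Moser theorem \cite{ag3}. These results tell which maps can be reached. To our knowledge, the value of \eqref{eq:iso} was not known.

\paragraph{Origin of the tools.} An irrotational wave can carry mass, an effect known as the Stokes drift \cite{glm}. Michor and Mumford \cite{mm} used travelling compression waves to show that the right-invariant $L^2$ metric, which differs from ours, has vanishing distance. We add waves one at a time, as Nash did \cite{nash}, and analyse them with two-scale expansions, correctors and the harmonic mean bound from homogenization \cite{blp}. Lemma~\ref{lem:exact} is an elementary flat counterpart of the factorization in \cite{ag3}. The distinction between $D=2$ and $D\ge3$ has the same topological source as in Shnirelman's work on incompressible flows \cite{shnirelman}.

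\section{Price of arbitrary dynamics in Action Matching}
Here we take an arbitrary field $v$ and compute the action that AM needs in order to follow its trajectories, when the densities must stay within given factors of $p^v$.

\begin{theorem}\label{th:price}
Consider a field $v$ with sequence $p=p^v$, and numbers $0\le a<1<b<\infty$. Put
$$k:=\frac{ab}{(1-a)(b-1)},\qquad \mathcal E:=\A(v)+k\,\|v-u^p_{AM}\|_p^2 .$$
\begin{enumerate}
\item[(i)] There are gradient fields $u^n$ with $ap\le p^{u^n}\le bp$ and $X_1^{u^n}=X^v_1$ such that $X^{u^n}\to X^v$ uniformly on $[0,1]\times M$ and $\A(u^n)\to\mathcal E$.
\item[(ii)] If gradient fields $u^n$ satisfy $ap\le p^{u^n}\le bp$ and $X^{u^n}\to X^v$ in the measure $p_0\,dx\,dt$, then $\liminf\A(u^n)\ge\mathcal E$.
\end{enumerate}
\end{theorem}

For $a=1-\delta$ and $b=1+\delta$ we have $1+k=\delta^{-2}$, and orthogonality gives
\begin{equation}\label{eq:delta}
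\mathcal E=\|u^p_{AM}\|_p^2+\frac1{\delta^2}\,\|v-u^p_{AM}\|_p^2 .
\end{equation}
For $a=0$ we get $\mathcal E=\A(v)$, however close $b$ is to $1$.

The proof uses two lemmas. The first trades a component of a field for a rapidly oscillating gradient. A bar denotes the mean over $\theta\in\R/\mathbb Z$. Given a smooth periodic function $h\not\equiv0$ with $\overline h=0$, put
\begin{equation}\label{eq:kappa}
\kappa(\alpha):=\overline{(1+\alpha h)^{-1}}-1=\alpha^2\,\overline{h^2/(1+\alpha h)}
\end{equation}
whenever $1+\alpha h>0$. A \textit{box} is the product of an open subinterval of $(0,1)$ and an open cube in $M$ of side less than $1$.

\begin{lemma}\label{lem:wave}
Let $v$ be a field, $\xi$ a unit vector, $c\in\R$, and $\alpha(t,x)$ a smooth function with compact support $S$ in a box. Suppose that
$$m:=1+\alpha(t,x)h(\theta)>0,\qquad \beta:=c-\la\xi,v\ra>0\ \text{ on }S.$$
Then there are smooth functions $\sigma_N$ supported in $S$ such that the fields $v^N:=v-\beta\kappa(\alpha)\xi+\nabla\sigma_N$ have the following properties as $N\to\infty$, with $m$ evaluated at $\theta_N:=N(\la\xi,x\ra-ct)$:
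\begin{enumerate}
\item[(a)] $v^N=v+\beta(1-1/m)\xi+o(1)$ and $p^{v^N}/p^v=m+o(1)$ uniformly;
\item[(b)] $X^{v^N}\to X^v$ uniformly, and $X_1^{v^N}\to X_1^v$ in $C^2$;
\item[(c)] $\A(v^N)\to\A(v)+\iint\beta^2\kappa(\alpha)\,p^v\,dx\,dt$.
\end{enumerate}
\end{lemma}

\begin{proof}
Define
$$U:=v+\beta\Big(1-\frac1m\Big)\xi,\qquad \sigma(t,x,\theta):=\beta\int_0^\theta\Big(1+\kappa(\alpha)-\frac1m\Big)d\theta'.$$
The function $\sigma$ is periodic in $\theta$ and vanishes outside $S$. With $\sigma_N:=N^{-1}\sigma(t,x,\theta_N)$ we get $v^N=U+N^{-1}\nabla_x\sigma$, which is the first claim of (a).

Next we construct an approximate inverse of the flow of $v^N$. Since $\la\xi,U\ra-c=-\beta/m$, the operator $\partial_t+v^N\cdot\nabla$ acts on functions of $(t,x,\theta_N)$ as
$$-N\frac\beta m\,\partial_\theta+L_0+\frac1NL_1,$$
where $L_0:=\partial_t+U\cdot\nabla_x+\la\xi,\nabla_x\sigma\ra\partial_\theta$ and $L_1:=\nabla_x\sigma\cdot\nabla_x$. We have $\overline m=1$ and $\overline{mU}=v$, so
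\begin{equation}\label{eq:mean}
\overline{mL_0g}=(\partial_t+v\cdot\nabla)g\qquad\text{if $g$ does not depend on $\theta$.}
\end{equation}
Starting from $Z^{(-1)}:=0$ and $Z^{(0)}:=(X^v_t)^{-1}$, we solve
\begin{equation}\label{eq:hier}
\beta\,\partial_\theta Z^{(j+1)}=R^{(j)}:=m\big(L_0Z^{(j)}+L_1Z^{(j-1)}\big),\qquad j=0,1,2.
\end{equation}
Suppose that $\overline{R^{(j)}}=0$ and that $Z^{(j)}$ does not depend on $\theta$ outside $S$. For $j=0$ this holds by \eqref{eq:mean}. Outside $S$ the function $R^{(j)}$ does not depend on $\theta$, so it vanishes there. Hence $W:=\beta^{-1}\int_0^\theta R^{(j)}d\theta'$, extended by zero, is smooth, periodic and supported in $S$. Set $Z^{(j+1)}:=W+g$, where $g(t,x)$ is the compactly supported solution of
$$(\partial_t+v\cdot\nabla)g=-\overline{m\big(L_0W+L_1Z^{(j)}\big)},\qquad g(0,\cdot)=0 .$$
Then \eqref{eq:hier} holds, and $\overline{R^{(j+1)}}=0$ by \eqref{eq:mean}, so the induction continues.

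Put $Z^N_t(x):=\sum_{j=0}^3N^{-j}Z^{(j)}(t,x,\theta_N)$. Then $Z^N_0=\id$ and
$$E^N:=(\partial_t+v^N\cdot\nabla)Z^N=N^{-3}\big(L_0Z^{(3)}+L_1Z^{(2)}\big)+N^{-4}L_1Z^{(3)}.$$
For $j=0$, equation \eqref{eq:hier} gives $\partial_\theta Z^{(1)}=(m-1)(\nabla Z^{(0)})\xi$. Therefore
\begin{equation}\label{eq:jac}
\nabla Z^N_t=\nabla Z^{(0)}\big(I+(m-1)\xi\xi^\top\big)+O(1/N),\qquad\nabla^2Z^N_t=O(N).
\end{equation}
For large $N$, the map $Z_t^N$ is a local diffeomorphism, equals $\id$ outside a fixed compact set, and is homotopic to $\id$. So it is a diffeomorphism. Its inverse has first derivatives $O(1)$ and second derivatives $O(N)$. It follows that the field $E^N_t\circ(Z^N_t)^{-1}$ has spatial $C^2$ norm $O(1/N)$. The flow of this field is $Y^N_t:=Z^N_t\circ X_t^{v^N}$. Thus
$$X^{v^N}_t=(Z^N_t)^{-1}\circ Y^N_t,\qquad Y^N_t\to\id\ \text{ in }C^2,\text{ uniformly in }t .$$
This gives the uniform convergence in (b). At $t=1$ no term of $Z^N$ depends on $\theta$, so $Z_1^N\to(X^v_1)^{-1}$ with all derivatives, which completes (b). By \eqref{eq:jac}, $\det\nabla Z^N_t=m\det\nabla Z^{(0)}+O(1/N)$, and the change of variables formula gives the second claim of (a).

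Finally, (a) implies $\A(v^N)\to\iint\overline{m|U|^2}\,p^v\,dx\,dt$, and
$$\overline{m|U|^2}=|v|^2+2\beta\la\xi,v\ra\,\overline{(m-1)}+\beta^2\,\overline{(m-1)^2/m}=|v|^2+\beta^2\kappa(\alpha).$$
This proves (c).
\end{proof}

The second lemma uses optimal vector fields to remove a small error in the final map.

\begin{lemma}\label{lem:exact}
For every compact $K\subset M$ and $\varepsilon>0$ there is $\gamma>0$ with the following property. Every smooth diffeomorphism $G$ with $G=\id$ outside $K$ and $\|G-\id\|_{C^2}<\gamma$ is the final map of a gradient field $u$ with $|u|+|\nabla u|\le\varepsilon$. The support of $u$ lies in a compact set that depends only on $K$.
\end{lemma}

\begin{proof}
Using a fixed partition of unity, write $G-\id$ as a finite sum $\sum_lg_le_{i(l)}$, where each scalar function $g_l$ is supported in a small cube. The maps $G_l:=\id+\sum_{l'\le l}g_{l'}e_{i(l')}$ are diffeomorphisms, and $G_l\circ G_{l-1}^{-1}=\id+(g_l\circ G_{l-1}^{-1})e_{i(l)}$. It suffices to treat one such factor. After translating, rescaling and relabelling the coordinates, we have $G=\id+ge_1$ with $g$ supported in $(-1,1)^D$ and small in $C^2$, and we may work in $(-10,10)^D$. Write $x=(x_1,x')$.

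Fix $\psi\in C_c^\infty((-10,10)^D)$ that depends only on $x_1$ in $[-8,8]^D$ and satisfies there $\partial_1\psi=x_1$ for $|x_1|\le3$ and $\partial_1\psi=0$ for $x_1\ge4$. Fix a small $\eta>0$. The norm $\|g\|_{C^2}$ will be small in terms of $\eta$. We first find $f$ such that
\begin{equation}\label{eq:hj}
\eta\,\partial_1f(x)=g\big(x+\nabla f(x)\big)\qquad\text{for }x_1\le5 .
\end{equation}
By the contraction principle, the equation $\eta\pi_1=g(x+\pi)$ is equivalent to $\pi_1=H(x,\pi')$, where $H$ is smooth and $\|H\|_{C^2}\to0$ as $\|g\|_{C^2}\to0$. Solve the Hamilton--Jacobi equation $\partial_1f=H(x,\nabla_{x'}f)$ by characteristics, with $x_1$ as time and $f=0$ for $x_1\le-2$. The characteristic flow is $C^1$-close to the identity, so a smooth solution exists up to $x_1=7$ and is small in $C^2$. Characteristics that start outside $(-2,2)^{D-1}$ are constant, and $f=0$ along them. Multiplying by a fixed cutoff in $x_1$, we obtain a $C^2$-small solution of \eqref{eq:hj} supported in $P:=[-2,6]\times[-2,2]^{D-1}$.

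Put $T_1:=\id+\nabla f$, $T_3:=\id+\eta\nabla\psi$ and $T_2:=T_3^{-1}+\nabla f$. We claim that $T_3\circ T_2=G\circ T_1$. Outside $P$ both sides equal $\id$. On $[-8,8]^D$ we have $T_3(x)=(r(x_1),x')$ with $r=x_1+\eta\partial_1\psi$. So on $P$ the last $D-1$ coordinates of both sides equal $x'+\nabla_{x'}f$, and it remains to check that
$$r\big(r^{-1}(x_1)+\partial_1f\big)=x_1+\partial_1f+g(T_1(x)).$$
For $|x_1|\le2$, the left side is $x_1+(1+\eta)\partial_1f$, and the equality is \eqref{eq:hj}. For $2\le x_1\le5$, both $g\circ T_1$ and $\partial_1f$ vanish. For $x_1\ge5$, the function $g\circ T_1$ vanishes and $r$ is the identity at the points involved.

Hence $G=T_3\circ T_2\circ T_1^{-1}$. Each factor has the form $\id+\nabla\phi$, with $\phi$ small in $C^2$ and supported in $(-10,10)^D$, because the Legendre transform shows that this form is preserved under inversion. Concatenating the three fields \eqref{eq:optimal} proves the lemma.
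\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:price}]
\textit{Part (ii).} Passing to a subsequence, we may assume that $\A(u^n)$ has a finite limit. Put $X^n:=X^{u^n}$ and $m_n:=p^{u^n}/p\in[a,b]$. The velocities $\dot X^n$ are bounded in $L^2(p_0\,dx\,dt)$. Their only weak limit point is $\dot X^v$, as one sees by passing to the limit in $\frac d{dt}\varphi(X^n)=\la\nabla\varphi(X^n),\dot X^n\ra$ for $\varphi\in C^\infty_c(M)$. For every field $z$ we have $z_t(X^n_t)\to z_t(X^v_t)$ strongly in this space, so
$$\la z,m_nu^n\ra_p=\iint\la z_t(X_t^n),\dot X_t^n\ra\, p_0\,dx\,dt\to\la z,v\ra_p .$$
Since $\|m_nu^n\|_p^2\le b\A(u^n)$, we get $m_nu^n\to v$ weakly for $\|\cdot\|_p$. In the same way, $m_n\to1$ weakly-$*$ in $L^\infty$.

For $m>0$ and any vectors $u,A,B$, expanding $|mu-mA-B|^2/m\ge0$ gives
\begin{equation}\label{eq:young}
m|u|^2\ge2\la A,mu\ra+2\la B,u\ra-m|A|^2-2\la A,B\ra-\frac{|B|^2}m .
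\end{equation}
Take $w:=v-u^p_{AM}$, $B:=-kw$ and $A:=v-B$, and integrate against $p$. The term $\la B,u^n\ra_p$ vanishes, because $u^n$ is a gradient field. If $a=0$, then $B=0$, and the limit of the right side is $\|v\|_p^2=\mathcal E$. If $a>0$, we use the convexity bound $1/m\le(a+b-m)/(ab)$ on $[a,b]$. Its right side is affine in $m$ and equals $1+1/k$ at $m=1$. Since $\la v,w\ra_p=\|w\|^2_p$, we obtain
$$\lim\A(u^n)\ge\|v-B\|_p^2-\Big(1+\frac1k\Big)\|B\|_p^2=\|v\|_p^2+k\|w\|_p^2=\mathcal E .$$

\textit{Part (i): reductions.} Fix a gradient field $\nabla s$, and now put $w:=v-\nabla s$. By (ii), it suffices to find for each $\varepsilon>0$ a gradient field that has the required density bounds and final map, a flow $\varepsilon$-close to $X^v$, and action at most $\A(v)+k\|w\|_p^2+\varepsilon$.

A time change that is constant near $0$ and $1$, and whose derivative is at most $1+o(1)$, makes $v$ and $s$ vanish near $t=0,1$. It keeps the final map, changes the flow and $\log p$ by $o(1)$ uniformly, and increases $\A(v)$ and $\|w\|_p^2$ by at most $o(1)$. As $k$ is continuous in $(a,b)$, we can absorb these errors by shrinking $[a,b]$ slightly. So assume that $a>0$ and that $v$ and $s$ are compactly supported in $(0,1)\times M$.

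A function $m(\theta)$ with the two values $a,b$ and mean $1$ satisfies $\overline{1/m}-1=1/k$. By approximation, choose a smooth $h$ with $\overline h=0$ and $a<1+h<b$ such that $\kappa_1:=\kappa(1)$ satisfies $\|w\|_p^2/\kappa_1\le k\|w\|_p^2+\varepsilon/2$. Choose $\lambda>1$ with $\lambda a<1+h<b/\lambda$. Fix also smooth functions $\chi_1,\dots,\chi_L$, each compactly supported in a box, with $\sum_l\chi_l^2=1$ on the support of $w$.

Below, $\tau\in(0,1)$ is a small parameter, and constants $C$ do not depend on it. We apply Lemma~\ref{lem:wave} finitely many times. Each frequency $N$ is chosen after $\tau$ and the previous frequencies, so the sum of all the errors in (a)--(c) can be made as small as we wish.

\textit{Main waves.} Choose finitely many disjoint boxes $Q_j\subset\{w\ne0\}$, points $z_j\in Q_j$, and cutoffs $0\le\alpha_j\le1$ compactly supported in $Q_j$. Put
$$\xi_j:=\frac{w(z_j)}{|w(z_j)|},\qquad c_j:=\la\xi_j,v(z_j)\ra+\frac{|w(z_j)|}{\kappa_1},\qquad\beta_j:=c_j-\la\xi_j,v\ra .$$
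By uniform continuity, we can arrange that $\beta_j>0$ and $|\kappa_1\beta_j\xi_j-w|\le\tau$ on $Q_j$, and that $\{w\ne0\}\setminus\bigcup_j\{\alpha_j=1\}$ has Lebesgue measure at most $\tau$. The function $\kappa$ is convex and nonnegative with $\kappa(0)=0$, so $0\le\kappa(\alpha_j)\le\kappa_1$.

Apply Lemma~\ref{lem:wave} in each box. Outside its own box, an application leaves the field unchanged and multiplies the density by $1+o(1)$. We obtain a field $\nabla s'+r$, bounded by $C$, where
$$r:=w-\sum_j\beta_j\kappa(\alpha_j)\xi_j,\qquad|r|\le C,\qquad\iint|r|\,dx\,dt\le C\tau .$$
Its action is at most $\A(v)+\|w\|_p^2/\kappa_1+C\tau$. Up to $o(1)$, the ratio of its density to $p$ lies between $\min(1+h)$ and $\max(1+h)$.

\textit{Small waves.} Write the remainder as a sum of $2DL$ terms:
$$r=\sum_{l,i,\pm}f_{l,i,\pm}^2\,(\pm e_i),\qquad f_{l,i,\pm}:=\chi_l\Big(\tfrac12\sqrt{r_i^2+\tau^2}\pm\tfrac12r_i\Big)^{1/2}.$$
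Each of these functions $f$ is smooth, with $f^2\le C$ and $\iint f^2\,dx\,dt\le C\tau$. By \eqref{eq:kappa}, $\kappa=\mu^2$ for a smooth function $\mu$ with $\mu(0)=0$ and $\mu'(0)>0$. Fix $\eta>0$, independent of $\tau$, so small that $\mu'>0$ on $[-\eta,\eta]$ and $(1\pm\eta\max|h|)^{2DL}\in(1/\lambda,\lambda)$.

We remove the terms $f^2\xi$ one at a time. Suppose that the current field $\tilde v$ is bounded independently of $\tau$. Then we can choose $c$, independent of $\tau$, so large that $\beta=c-\la\xi,\tilde v\ra$ is positive and $\alpha:=\mu^{-1}(f/\sqrt\beta)$ is defined, with $|\alpha|\le\eta$. Since $\beta\kappa(\alpha)=f^2$, Lemma~\ref{lem:wave} replaces $f^2\xi$ by a gradient. The new field is again bounded independently of $\tau$, and the action grows by $\iint\beta f^2p^{\tilde v}\,dx\,dt+o(1)\le C\tau$.

After $2DL$ steps we have a gradient field $u$ with
$$a<\inf\frac{p^u}{p}\le\sup\frac{p^u}{p}<b,\qquad\A(u)\le\A(v)+k\|w\|_p^2+\frac\varepsilon2+C\tau .$$
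Fix $\tau$ with $C\tau<\varepsilon/4$. By the choice of the frequencies, $X^u$ is as close to $X^v$ uniformly, and $X^u_1$ is as close to $X^v_1$ in $C^2$, as we wish.

\textit{Exact final map.} The fields $u$ and $v$ are supported in a compact subset of $(0,1)\times M$ that was fixed before the frequencies. In particular, both vanish on a fixed interval $[t_0,1]$. On this interval, run the gradient field given by Lemma~\ref{lem:exact} for $G=X_1^v\circ(X_1^u)^{-1}$. The final map becomes $X^v_1$. The added field is arbitrarily small in $C^1$, so on $[t_0,1]$ the flow stays $C^1$-close to $X_1^v$, the density ratio stays close to $1$, and the added action is less than $\varepsilon/4$.
\end{proof}

\section{Equivalence of transport cost and least action}
We now solve problem \eqref{eq:iso}. The transport cost of $F\in\Diff$ is
$$\mathcal C(F):=\int_M|F(x)-x|^2p_0(x)\,dx .$$
On the torus, $F$ in this formula is replaced by the continuous lift to $\R^D$ that gives the smallest value.

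\begin{theorem}\label{th:iso}
Consider any $F\in\Diff$.
\begin{enumerate}
\item[(i)] $\I(F)$ equals the infimum of $\A(v)$ over all fields $v$ with final map $F$.
\item[(ii)] If $D\ge3$, then $\I(F)=\mathcal C(F)$. On $\R^2$ the ratio $\I/\mathcal C$ is unbounded.
\item[(iii)] The infimum \eqref{eq:iso} is attained if and only if $F$ is the OT map from $p_0$ to $F_\#p_0$. In that case the minimizer is the optimal vector field.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) follows from Theorem~\ref{th:price}(i) with $a=0$.

\textit{Part (ii), $D\ge3$.} The Cauchy--Schwarz inequality along each trajectory gives $\I(F)\ge\mathcal C(F)$. For the converse, (i) allows us to use arbitrary fields. It is enough to bound the length $\int_0^1\nu(t)\,dt$, where $\nu(t):=\|v_t\|_{L^2(p^v_t)}$. Indeed, parametrizing time proportionally to $\int(\nu^2+\varepsilon)^{1/2}dt$ gives action at most $\big(\int_0^1(\nu^2+\varepsilon)^{1/2}dt\big)^2$.

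Take a field $v$ with final map $F$. On the torus, append a loop of translations so that the lifted flow ends at the minimizing lift, and put $\Omega:=\T^D$. On $\R^D$, let $\Omega$ be an open cube that contains the spatial support of $v$. Divide $\Omega$ into cubes $Q_1,\dots,Q_n$ of side $\rho$ with centres $z_j$.

First we straighten the trajectories of the centres. Consider the map $\gamma:[0,1]^2\to\Omega^n$ given, through lifts on the torus, by
$$\gamma_j(t,\sigma):=(1-\sigma)X^v_t(z_j)+\sigma\big((1-t)z_j+tF(z_j)\big).$$
On the three sides $\sigma=0$, $t=0$ and $t=1$, the points $\gamma_j$ are distinct. The sets $\{y_i=y_j\}\subset\Omega^n$ have codimension $D\ge3$. By transversality, after an arbitrarily $C^1$-small perturbation that is zero on these sides, the points are distinct for all $(t,\sigma)$. Let $\chi$ be a bump function with $\chi(0)=1$ and sufficiently small support. For each $t$, let $E_t$ be the map obtained by integrating $\sum_j\chi(x-\gamma_j(t,\sigma))\,\partial_\sigma\gamma_j(t,\sigma)$ from $\sigma=0$ to $\sigma=1$. Then $E_0=E_1=\id$. So $\Phi_t:=E_t\circ X^v_t$ is an isotopy from $\id$ to $F$, supported in $\Omega$, with $\Phi_t(z_j)=\gamma_j(t,1)$. We may assume that
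\begin{equation}\label{eq:straight}
|\dot\Phi_t(z_j)|\le|F(z_j)-z_j|+\rho .
\end{equation}

Next, with $\Phi$ fixed, we concentrate the mass at the centres. Let $K$ be the flow for a long time of $-\sum_j\omega_j(x)(x-z_j)$, where $\omega_j\ge0$ is a cutoff supported inside $Q_j$ and equal to $1$ on a slightly smaller concentric cube. In this way $K_\#(p_0|_\Omega)$ can be made as close as we wish, in the weak sense, to $\sum_jp_0(Q_j)\delta_{z_j}$. On $Q_j$ we have $K(x)=z_j+\ell(x)(x-z_j)$ with $\ell>0$, and $K$ has positive derivative along the rays from $z_j$. Both properties pass to $K_t:=(1-t)\id+tK$, so every $K_t$ is a diffeomorphism.

Now go from $\id$ to $F$ along the three isotopies $K_t$, $\Phi_t\circ K$ and $F\circ K_{1-t}$. The first and the third have total length at most $(1+\mathrm{Lip}\,F)\sqrt D\rho$. The squared length of the second is at most $\iint|\dot\Phi_t|^2\,d(K_\#p_0)\,dt$. By \eqref{eq:straight} and the choice of $K$, this is at most
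$$\sum_jp_0(Q_j)\big(|F(z_j)-z_j|+\rho\big)^2+\rho,$$
which tends to $\mathcal C(F)$ as $\rho\to0$.

\textit{Part (ii), $M=\R^2$.} Let $F_\varepsilon$ rotate each circle $|x|=\rho$ by an angle that decreases smoothly from $2\pi$ for $\rho\le1$ to $0$ for $\rho\ge1+\varepsilon$. Then $\mathcal C(F_\varepsilon)\to0$ as $\varepsilon\to0$. For $x\ne y$, the total angle swept by $X^v_t(x)-X^v_t(y)$ is the same for all fields $v$ with final map $F_\varepsilon$. Indeed, the difference of two such angles is a continuous $2\pi\mathbb Z$-valued function on the connected set $\{x\neq y\}$, and it vanishes when both points are far away. For $x,y$ in the unit disc $\mathbb B$, the angle is therefore $2\pi$. The curve $X^v_t(x)-X_t^v(y)$ then starts at $x-y$, meets the opposite ray and returns, so its length is at least $2|x-y|$. Hence
$$2|x-y|^2\le\int_0^1\big(|\dot X^v_t(x)|^2+|\dot X^v_t(y)|^2\big)dt .$$
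Integration gives $\I(F_\varepsilon)\ge\iint_{\mathbb B\times\mathbb B}|x-y|^2p_0(x)p_0(y)\,dx\,dy$, a positive bound independent of $\varepsilon$.

\textit{Part (iii).} Suppose that $u=\nabla s$ attains the infimum. By (i), it minimizes the action among all fields with final map $F$. For $z\in C^\infty_c((0,1)\times M;\R^D)$ and small $|\varepsilon|$, the maps $X_t^u+\varepsilon z_t$ form the flow of such a field. The first variation gives $\ddot X^u=0$, so $X^u_t=\id+t\nabla s_0$. The matrices $I+t\nabla^2s_0$ are invertible for all $t\in[0,1]$, hence positive definite. Thus $\Psi:=|x|^2/2+s_0$ is convex, $F=\nabla\Psi$ is the OT map, and $u=u^\Psi$.

Conversely, let $F=\nabla\Psi\in\Diff$ be the OT map. Then $\Psi$ is smooth and $\nabla^2\Psi\succ0$. The function $\Psi-|x|^2/2$ is periodic on the torus and constant outside a ball on $\R^D$. So $u^\Psi$ is a gradient field. Its action is $W_2^2(p_0,F_\#p_0)$, which bounds from below the action of every field with final map $F$.
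\end{proof}

Minimizing the action over all sequences with given ends yields the OT cost, by the Benamou--Brenier formula \cite{bb}. For $D\ge3$, Theorem~\ref{th:iso} shows that least action and cost agree for each map separately.

\section{Stability of Action Matching}
The lower bound in Theorem~\ref{th:price} assumes that whole trajectories are followed. We finish by showing that action of order $\delta^{-2}$ is needed even to change the final map. The usual Gr\"onwall argument bounds the distance between two flows by the distance between their fields. For gradient fields with close densities, that term gains a factor $\delta$.

\begin{theorem}\label{th:stab}
Consider gradient fields $u,u'$ with sequences $p,q$ such that $|q/p-1|\le\delta\le1$. Suppose that $u_t$ is $\Lambda$-Lipschitz, that $\nabla^2\log p_t\preceq\Gamma I$ with $\Gamma\ge0$, and that $p_t$ satisfies the Poincar\'e inequality $\mathrm{Var}_{p_t}\varphi\le C_P\int|\nabla\varphi|^2p_t\,dx$, for all $t$. Then, for all $t$,
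$$\int_M\mathrm{dist}\big(X^{u'}_t,X^u_t\big)\,p_0\,dx\le4\delta e^\Lambda\Big(\sqrt{C_P}+\sqrt{1+\Gamma C_P}\;\|u'-u\|_p\Big).$$
\end{theorem}

\begin{proof}
Put $f:=q/p-1$, $d:=u'-u$, $D_t:=\partial_t+u\cdot\nabla$ and $\dv_p\zeta:=p^{-1}\dv(p\zeta)$. In this proof $\|\cdot\|$ is the norm of $L^2(p_t)$, and $\Pi$ is the orthogonal projection onto the closure of $\nabla C_c^\infty$ in that space. The two continuity equations give
\begin{equation}\label{eq:ratio}
D_tf=-\dv_p\big((1+f)d\big).
\end{equation}

Since $\int f_tp_t\,dx=0$, the equation $\dv_p\nabla\varphi=f$ has a unique solution $\varphi_t\in H^1(p_t)$ with $\int\varphi_tp_0\,dx=0$. The densities $p_t$ agree outside a compact set, so the space $H^1(p_t)$ does not depend on $t$, and $t\mapsto\varphi_t$ is smooth with values in it. By elliptic regularity, $\varphi$ is jointly smooth. Recall that $C_c^\infty$ is dense in $H^1(p_t)$ and is a core for $\dv_p\nabla$ \cite[Chapter 3]{bgl}. For $\zeta:=\nabla\varphi$, the Poincar\'e inequality and the integrated Bochner formula give
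\begin{equation}\label{eq:corrector}
\|\zeta\|\le\sqrt{C_P}\,\delta,\qquad\|\nabla\zeta\|^2\le\|f\|^2+\Gamma\|\zeta\|^2\le(1+\Gamma C_P)\delta^2 .
\end{equation}

The flow $X^u_t$ pulls $p_t$ back to $p_0$. Pulling back the equation $\dv_p\zeta=f$ and differentiating in time, we get $\dv_p\big(D_t\zeta-(\nabla u)\zeta\big)=D_tf$. Since $\nabla u$ is symmetric, we also have $\nabla D_t\varphi=D_t\zeta+(\nabla u)\zeta$. Together with \eqref{eq:ratio}, these identities show that
$$\nabla D_t\varphi-2(\nabla u)\zeta+d+fd$$
is annihilated by $\dv_p$, and hence by $\Pi$. Both $\nabla D_t\varphi$ and $d$ are fixed by $\Pi$. Therefore
\begin{equation}\label{eq:cancel}
D_t\zeta+d=(2\Pi-I)\big[(\nabla u)\zeta\big]-\Pi[fd],\qquad\|D_t\zeta+d\|\le\Lambda\|\zeta\|+\delta\|d\| .
\end{equation}

Consider the corrected trajectories $Y_t:=X^{u'}_t+\zeta_t(X^{u'}_t)$, using lifts on the torus. We have $Y_0=\id$ and
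$$\dot Y_t=\big[u+(D_t\zeta+d)+(\nabla\zeta)d\big](X_t^{u'}).$$
Put $e(t):=\int|Y_t-X^u_t|\,p_0\,dx$. The law of $X_t^{u'}$ is $q_t\le2p_t$. By \eqref{eq:corrector}, \eqref{eq:cancel} and the Cauchy--Schwarz inequality, for almost every $t$,
\begin{align*}
e'(t)&\le\Lambda e(t)+4\Lambda\|\zeta\|+2\big(\delta+\|\nabla\zeta\|\big)\|d\|\\
&\le\Lambda e(t)+4\delta\Lambda\sqrt{C_P}+4\delta\sqrt{1+\Gamma C_P}\,\|d\| .
\end{align*}
Gr\"onwall's inequality gives $e(t)\le4\delta\sqrt{C_P}(e^\Lambda-1)+4\delta e^\Lambda\sqrt{1+\Gamma C_P}\,\|d\|_p$. It remains to add $\int|Y_t-X_t^{u'}|\,p_0\,dx\le2\sqrt{C_P}\,\delta$.
\end{proof}

On the torus, every smooth positive sequence $p$ is generated by the gradient field $u^p_{AM}$, found by solving $\dv(p\nabla s)=-\partial_tp$. The constants $\Lambda,\Gamma,C_P$ are then finite. Let $\I_\delta(F)$ be the infimum \eqref{eq:iso} under the additional constraint $|p^u/p-1|\le\delta$.

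\begin{corollary}
Consider a smooth positive sequence $p$ on $\T^D$ and a map $F\in\Diff$ with $F_\#p_0=p_1$ that differs from the AM map of $p$. Then there are $c,C>0$ such that
$$c\,\delta^{-2}\le\I_\delta(F)\le C\delta^{-2}\qquad\text{for all small }\delta>0 .$$
If $p\equiv1$ and $F$ is the translation by $z\in[-\frac12,\frac12]^D$, then $\I_\delta(F)=|z|^2/\delta^2$ for all $\delta\in(0,1]$.
\end{corollary}

\begin{proof}
Put $u:=u^p_{AM}$. The lower bound follows from Theorem~\ref{th:stab} at $t=1$, since $\|u'-u\|_p\le\sqrt{\A(u')/(1-\delta)}+\|u\|_p$. For the upper bound, note that $(X^u_1)^{-1}\circ F$ preserves $p_0$ and is isotopic to $\id$. By Moser's theorem \cite{moser}, it is isotopic to $\id$ through diffeomorphisms $G_t$ that preserve $p_0$. The flow $X_t^u\circ G_t$ has sequence $p$ and final map $F$, and we apply Theorem~\ref{th:price}(i) and \eqref{eq:delta} to it.

For the translation, \eqref{eq:delta} with $v\equiv z$ gives the upper bound. The mean displacement $\bar z:=\iint u'p^{u'}dx\,dt$ of any competitor $u'$ lies in $z+\mathbb Z^D$, so $|\bar z|\ge|z|$. Integrate \eqref{eq:young} with $m=p^{u'}$ and the constant vectors $B=-k\bar z$, $A=\bar z-B$, and bound $1/m$ as before. This gives $\A(u')\ge(1+k)|\bar z|^2\ge|z|^2/\delta^2$.
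\end{proof}

In particular, on the torus, an arbitrarily small relative change of any smooth positive sequence makes unrestricted AM return exactly the OT map, or exactly any other transport map in $\Diff$. We do not determine the exact constant in $\I_\delta(F)$ for general $F$, nor a closed formula for $\I(F)$ when $D=2$.

\medskip
\noindent\textit{Requiring the velocity to be a gradient neither restricts the final map nor raises its least action. It becomes a real constraint once the densities are bounded from below, and Theorem~\ref{th:price} gives its exact strength. For a prescribed final map, the only fields that attain the least action are the optimal vector fields.}

\end{document}
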